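# Where to Put the Importance Weights in Bagged CART under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagged trees can be adapted to a covariate shift by putting the importance weights $w$ in the split criterion or in the bootstrap. We write the weight as a sampling factor times a splitting factor and determine how the target risk depends on this division. For trees of fixed size in any dimension, bagging lowers the risk by $\Gamma n^{-1/3}$ to first order. A cut on which the weights average $\omega$ contributes order $\omega^{1/3}$ to $\Gamma$ under weighted splitting, but order $(1+\omega)^{-1/6}$ under the weighted bootstrap. At depth two, or at any depth when the cuts share one value of $\omega$, the better method changes exactly at $\omega=1$. For fully grown trees on one covariate, the weighted bootstrap of the usual size has strictly larger limiting risk under every shift. Tuning the resample size reverses this ranking: the two methods then divide the effective sample size by the $L^2$ and $L^1$ target norms of $w$, respectively. Sampling with $w^{2/3}$ costs only the $L^{2/3}$ quasi-norm, which no estimator can improve by more than a universal factor.

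## 1 Introduction

Classification and regression trees (CART; Breiman et al., 1984) and their bagged versions (Breiman, 1996) are often trained on one population and applied to another. When only the covariate distribution changes, the usual remedy is to weight each source observation by the ratio $w$ of the target density to the source density.

An ensemble offers two places for these weights. Cai et al. (2024) consider both when they extend their domain adaptive CART to bagging. Their DA-BT resamples uniformly and grows weighted trees, as in Coleman et al. (2019). Their BT-IWB resamples in proportion to the weights and grows unweighted trees. A related resampling method is that of Liu and Dunson (2020). The simulations of Cai et al. mostly favour BT-IWB, but not always, and they leave the comparison undecided.

The two methods are endpoints of a family. For any factorization $w=uv$, one may sample with $u$ and split with $v$. Given the data, every member of the family produces the same weighted sample on average, so the usual argument for importance weighting cannot distinguish them. We ask how the weight should be divided, and answer in three settings.

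1. For trees of fixed size, the comparison depends only on the weights along the cuts. Large weights there favour DA-BT, and small weights favour BT-IWB (Theorems 1 and 2).
2. For fully grown trees on one covariate and resamples of the usual size, DA-BT is strictly better under every shift (Theorem 3).
3. For the same trees with a tuned resample size, either endpoint can miss the optimal rate. The choice $u=w^{2/3}$ attains the optimal dependence on the shift (Theorem 4).

Earlier theory for partition estimators under covariate shift concerns dyadic trees (Galbraith & Kpotufe, 2023) and ensembles of partitions drawn independently of the data (Clemens-Sewall & O'Reilly, 2026). Sakho et al. (2026) study how class weights move population splits. Young and Bühlmann (2025) observe that weights in the criterion have little effect once leaves are small. Zadrozny et al. (2003) observed that weighted sampling with replacement can overfit because it duplicates cases. To our knowledge, the risks of the two placements have not been compared theoretically, nor has the division between them been optimized.

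Our tools have several sources. Cube-root asymptotics (Kim & Pollard, 1990) were developed for a single unweighted split by Bühlmann and Yu (2002) and Banerjee and McKeague (2007). That the bootstrap adds a second Brownian motion in such problems is known from Abrevaya and Huang (2005) and Sen et al. (2010). Fully grown trees on one covariate are nearest neighbour rules, whose unweighted bagging was analysed by Hall and Samworth (2005) and Biau et al. (2010). The benchmark in Theorem 4 integrates the known local rate for Lipschitz regression (see Schmidt-Hieber & Zamolodtchikov, 2024). Our contribution there is the cost of each placement relative to this benchmark.

Section 2 defines the ensembles and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Bagged trees

### 2.1 Weighted CART

Let $\mathcal X=[0,1]^d$ and let $\mu$ be a finite measure on $\mathcal X\times\mathbb R$. For a box $A$, write $\mu(A)$ for its mass and $S(A)=\int_{x\in A}y\,d\mu$. Splitting $A$ into $A_L=A\cap\{x^{(j)}\le t\}$ and $A_R=A\setminus A_L$ has gain

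$$
\frac{S(A_L)^2}{\mu(A_L)}+\frac{S(A_R)^2}{\mu(A_R)}-\frac{S(A)^2}{\mu(A)},\qquad 0/0:=0. \tag{1}
$$

CART splits a node if its depth is below $D$ and its largest gain exceeds $\eta\,\mu(\mathcal X)$, where $\eta\ge0$. It uses a split of largest gain, placed midway between consecutive sample values when $\mu$ is discrete. A leaf $A$ predicts $S(A)/\mu(A)$. The tree has *fixed size* if $D<\infty$ and $\eta$ do not depend on the sample size. It is *fully grown* if $D=\infty$ and $\eta=0$.

### 2.2 Bagged trees under covariate shift

The source sample $(X_1,Y_1),\dots,(X_n,Y_n)$ is i.i.d. from $P$. The target $Q$ has the same conditional law of $Y$ given $X$, with mean $m(X)$, and has covariate density $q$ on $\mathcal X$. The source has density $p$ on $\mathcal X$ and may also put mass outside $\mathcal X$. The weight is $w=q/p$ on $\mathcal X$ and zero elsewhere. We take it as known, to isolate the effect of its placement. The target risk is

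$$R(f)=\|f-m\|^2=\int(f-m)^2q.$$

A *placement* is a pair of nonnegative functions $(u,v)$ with $uv=w$, $E_Pu=1$, and $v=0$ outside $\mathcal X$. Draw indices $I_1,\dots,I_n$ independently, with probabilities proportional to $u(X_i)$, and grow CART on

$$
\mu=\frac{\bar u}{n}\sum_{b=1}^n v(X_{I_b})\,\delta_{(X_{I_b},Y_{I_b})},\qquad \bar u=\frac1n\sum_{i=1}^n u(X_i). \tag{2}
$$

We set $\mu=0$ if $\bar u=0$. Otherwise the factor $\bar u$ has no effect on the tree. For every placement, the mean of $\mu$ given the data is $Q_n=n^{-1}\sum_iw(X_i)\delta_{(X_i,Y_i)}$.

The ensemble $\bar f_M$ averages $M$ such trees, drawn independently given the data. For $M=\infty$ it is their conditional mean. DA-BT is the placement $u=1$, and BT-IWB is the placement $u=w$.

## 3 Placement of the importance weights

### 3.1 Trees of fixed size

Let $f_*$ be the population tree, grown on $\mu=Q$. We make two assumptions.

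**(A1)** On $\mathcal X$, the functions $q>0$ and $m$ are continuously differentiable, $\operatorname{Var}(Y\mid X=x)$ is continuous and positive, and $E[|Y|^{20}\mid X=x]$ is bounded. The functions $u,v$ are continuous and positive on $\mathcal X$, and $u$ is bounded.

**(A2)** The population tree has at least one split. At each internal node the best split is unique, and the gain has a negative second derivative in the threshold there. At each leaf of depth below $D$, the largest gain is below $\eta$. Leaves that meet along a $(d-1)$-dimensional face have different means.

Index the internal nodes by $k$, and write $l\prec k$ if $l$ is a strict ancestor of $k$. Node $k$ has cell $A_k$, variable $j_k$, threshold $\theta_k$ and child means $\bar y_k^L,\bar y_k^R$. Its *cut* is $F_k=A_k\cap\{x^{(j_k)}=\theta_k\}$. Integrals over a cut use surface measure, or evaluation if $d=1$.

Let $G_k(t)$ be the population gain at node $k$ when the vector of thresholds $\theta$ is replaced by $t$. Define

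$$
\kappa_k=-\tfrac12\partial_k^2G_k(\theta),\qquad
c_{kl}=\frac{\partial_k\partial_lG_k(\theta)}{2\kappa_k}\quad(l\prec k),\qquad
J_k=\int_{F_k}(\text{jump of }f_*\text{ across }F_k)^2\,q .
$$

By (A2), $\kappa_k$ and $J_k$ are positive. The coefficient $c_{kl}$ is the rate at which the best threshold at $k$ moves with the threshold at $l$. Put $\psi_k(y)=(y-\bar y_k^R)^2-(y-\bar y_k^L)^2$, and let $\nu_k$ be the measure on $F_k$ with density $E[\psi_k(Y)^2\mid X=x]\,q(x)$.

None of these objects depends on the source. The source and the placement enter through

$$
\alpha_k=\int w\,d\nu_k,\qquad \beta_k=\int v\,d\nu_k,\qquad \omega_k=\frac{\alpha_k}{\nu_k(F_k)} .
$$

Thus $\omega_k$ is an average of the importance weight over the cut.

Let $B_k,\tilde B_k,\tilde B_k'$ be independent standard two-sided Brownian motions. Starting from the root, define

$$
H_k=\arg\max_h\Big\{\sqrt{\alpha_k}\,B_k(h)+\sqrt{\beta_k}\,\tilde B_k(h)-\kappa_k\Big(h-\sum_{l\prec k}c_{kl}H_l\Big)^2\Big\}. \tag{3}
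$$

Define $H'$ by the same recursion, with $\tilde B'$ in place of $\tilde B$. The shared process $B$ represents the data, and the other two represent the resamples.

**Theorem 1**: Under (A1) and (A2), for $1\le M\le\infty$,

$$
E\,R(\bar f_M)=R(f_*)-\Big(1-\frac1M\Big)\,\Gamma\,n^{-1/3}+o(n^{-1/3}),
\qquad
\Gamma=\frac12\sum_kJ_k\,E|H_k-H_k'| .
$$

The proof is in Appendix A. A tree of fixed size has jumps that $m$ does not have, and disagreement between resampled thresholds smooths them. A larger $\Gamma$ is therefore better.

### 3.2 Comparison of DA-BT and BT-IWB

Write $\Gamma_{\rm split}$ for the constant of DA-BT and $\Gamma_{\rm boot}$ for that of BT-IWB.

**Theorem 2**: Assume (A1) and (A2).

(a) Up to positive factors that depend on $Q,D,\eta$, but not on the source or the placement,

$$
\Gamma\asymp\sum_k\beta_k^{1/2}(\alpha_k+\beta_k)^{-1/6}.
$$

In particular,

$$
\Gamma_{\rm split}\asymp\sum_k\omega_k^{1/3},\qquad \Gamma_{\rm boot}\asymp\sum_k(1+\omega_k)^{-1/6}.
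$$

(b) Suppose either that all $\omega_k$ are equal, or that $c_{kl}c_{li}=0$ whenever $i\prec l\prec k$. The second condition always holds for $D\le2$. Suppose also that some $\omega_k\ne1$. Then

$$
\omega_k\ge1\text{ for all }k\ \Longrightarrow\ \Gamma_{\rm split}>\Gamma_{\rm boot},\qquad
\omega_k\le1\text{ for all }k\ \Longrightarrow\ \Gamma_{\rm split}<\Gamma_{\rm boot}.
$$

The proof is in Appendix B. Where weights are large, BT-IWB draws every case many times. Its resamples then nearly agree, and the benefit of bagging disappears. DA-BT continues to omit each case with probability about $e^{-1}$, whatever its weight.

### 3.3 Fully grown trees

For the remaining results we replace (A1) and (A2) by the following assumption, which allows unbounded weights.

**(B)** The dimension is $d=1$. On $[0,1]$, $q$ is continuous and positive, and $p$ is continuous and positive almost everywhere. The error $Y-m(X)$ is standard normal and independent of $X$. The function $m$ belongs to the class $\mathcal M$ of 1-Lipschitz functions bounded by 1 in absolute value.

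**Theorem 3**: Under (B), ensembles of fully grown trees satisfy

$$
E\,R(\bar f_\infty)\longrightarrow
\begin{cases}
\tanh(1/2)&\text{for DA-BT},\\
E_Q\tanh(w/2)&\text{for BT-IWB}.
\end{cases}
$$

The second limit is strictly larger than the first unless $P=Q$.

The proof is in Appendix C. BT-IWB is again better where $w<1$ and worse where $w>1$. Averaged over the target, the loss always exceeds the gain.

### 3.4 Sharing the weight

The ensembles of Theorem 3 are inconsistent, so we now allow a smaller resample. For $\gamma\in[0,1]$, put $u=w^\gamma$ and $v=w^{1-\gamma}$ on $[0,1]$, and $u=v=0$ elsewhere. Draw case $i$ a Poisson number of times with mean $\lambda u(X_i)$, independently over $i$. This is the scheme (2) with a Poisson number of draws. The tuning parameter $\lambda>0$ absorbs the normalization of $u$. DA-BT corresponds to $\gamma=0$ and BT-IWB to $\gamma=1$.

Define

$$
\mathcal R_n(\gamma)=\inf_{\lambda>0}\,\sup_{m\in\mathcal M}E\,R(\bar f_\infty),\qquad
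\Pi(\gamma)=\big(E_Qw^{\gamma}\big)^{2/3}\big(E_Qw^{2-2\gamma}\big)^{1/3}\in(0,\infty].
$$

**Theorem 4**: Assume (B), with a uniform target and fully grown trees. There is a universal constant $c>0$ such that the following hold.

(a) $\mathcal R_n(\gamma)\le31\,\Pi(\gamma)\,n^{-2/3}$ for all $n\ge2$. For $\gamma=2/3$, this bound holds with $\lambda=n^{-2/3}$.

(b) $\liminf_n n^{2/3}\mathcal R_n(\gamma)\ge c\,\Pi(\gamma)$.

(c) Every sequence of estimators $\hat f_n$, even one that uses $p$ and $q$, satisfies

$$\liminf_n\, n^{2/3}\sup_{m\in\mathcal M}E\,R(\hat f_n)\ge c\,\Pi(2/3).$$

The proof is in Appendix D. Write $\|w\|_r=(E_Qw^r)^{1/r}$, which is nondecreasing in $r$. The three main cases are as follows.

| Method | Sampling factor | Order of the worst-case risk |
|---|---|---|
| DA-BT | $1$ | $(\lVert w\rVert_2/n)^{2/3}$ |
| BT-IWB | $w$ | $(\lVert w\rVert_1/n)^{2/3}$ |
| Shared weight | $w^{2/3}$ | $(\lVert w\rVert_{2/3}/n)^{2/3}$ |

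An infinite entry means that the rate $n^{-2/3}$ is not attained.

The variance grows with $E_Qu$. The squared bias grows with $E_Qv^2$, because $v$ measures how sparse the resample is relative to the target. Splitting weights cannot correct this sparsity, since they do not change a fully grown tree on one covariate. By Hölder's inequality, the product $(E_Qu)^{2/3}(E_Qv^2)^{1/3}$ is smallest when $u$ is proportional to $v^2$.

## 4 Examples

### 4.1 A linear model

Let the target be uniform, the errors standard normal and $\eta=0$. Let $m(x)=\sum_jb_jx^{(j)}$, where $b_j>0$ and no ratio $b_i/b_j$ with $i\ne j$ is an integer power of 2. Cutting a side of length $L_j$ at relative position $z$ has gain $Q(A)b_j^2L_j^2z(1-z)/4$. The population tree therefore halves the side with the largest $b_jL_j$, and (A2) holds at every depth.

Here $c_{kl}=1/2$ if the cut at $l$ bounds the side that is split at $k$, and $c_{kl}=0$ otherwise. The second condition in Theorem 2(b) holds whenever no variable is cut more than twice along a path. For a stump with $d=1$ we have $\omega=1/p(1/2)$. DA-BT is then better if $p(1/2)<1$, and BT-IWB is better if $p(1/2)>1$.

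### 4.2 Restricted range

Let the target be the source conditioned on $\mathcal X$, and let $P(\mathcal X)=1/\omega<1$. Then every $\omega_k$ equals $\omega$. Under (A1) and (A2), DA-BT is better at every fixed depth and in every dimension, and $\Gamma_{\rm split}/\Gamma_{\rm boot}\asymp\sqrt\omega$.

### 4.3 Shifted range

In Theorem 4, let $p(x)=(a+1)x^a$ with $a>0$. Then $E_Qw^r$ is finite exactly when $ar<1$. The rate $n^{-2/3}$ is attained by DA-BT exactly when $a<1/2$, by BT-IWB exactly when $a<1$, and by the shared weight exactly when $a<3/2$. For $a\ge3/2$ no estimator attains it.

For $1<a<3/2$, the shared weight therefore has the optimal rate while both endpoints miss it. It is also faster than the rate $n^{-2/(2+a)}$ that the similarity measure of Pathak et al. (2022) guarantees for this pair.

## 5 Discussion

Sampling weights and splitting weights give the same criterion on average, but different ensembles. Large sampling weights remove the randomness on which bagging depends. With resamples of the usual size, this favours DA-BT in regions where the source is sparse. With small resamples, sampling weights are also needed to bring observations into those regions, and the two effects balance at $u=w^{2/3}$.

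Several cases remain open. For deeper trees with unequal $\omega_k$ and chains of dependent thresholds, Theorem 1 gives both constants and Theorem 2(a) gives their order, but we have not proved the exact rule of Theorem 2(b). Theorems 3 and 4 concern one covariate. Theorem 1 holds for a fixed source, and its remainder is not claimed to be uniform as the weights grow. We have not treated estimated weights or random selection of candidate variables.

## Appendix A. Proof of Theorem 1

**Notations**: Put $\varepsilon=n^{-1/3}$. Constants $C$ do not depend on $n$, which is taken large. Vectors carry the maximum norm, and $|U|$ is the volume of a set $U$. Let $\mu,\mu'$ be two resamples of the same data, with trees $f,f'$.

**Statement 1** (a maximal inequality). Let $U\subset\mathcal X$ with $|U|\ge1/n$. Let $\mathcal H_U$ consist of the functions $y^r(1_A-1_{A'})(x)1_U(x)$, where $r\in\{0,1\}$ and $A,A'$ are boxes, possibly empty. Then

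$$
E\sup_{\phi\in\mathcal H_U}|(\mu-Q)\phi|^4\le C(|U|/n)^2. \tag{4}
$$

*Proof.* We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For i.i.d. $\zeta_b$ and a VC-subgraph class with envelope $F$, it gives

$$E\sup_\phi\Big|\sum_{b\le n}\big(\phi(\zeta_b)-E\phi(\zeta_b)\big)\Big|^4\le C\,E\Big(\sum_{b\le n}F(\zeta_b)^2\Big)^2,$$

where $C$ depends only on the VC index. Put $F_i=(1+|Y_i|)1_U(X_i)$.

For $Q_n-Q$, apply the inequality to the data and the functions $w\phi$. For $\mu-Q_n$, apply it conditionally on the data to the draws and the functions $\bar uv\phi$. A draw equals $i$ with probability $u(X_i)/(n\bar u)$, and $u,v$ are bounded. The conditional bound is therefore at most

$$C\Big(\sum_iF_i^2\Big)^2+C\sum_iF_i^4\le C'\Big(\sum_iF_i^2\Big)^2.$$

Finally, $E(\sum_iF_i^2)^2\le C(n^2|U|^2+n|U|)\le C'n^2|U|^2$. Dividing by $n^4$ gives (4). ∎

**Statement 2** (the shape of the tree). There are events $\Omega_n$ of probability $1-O(1/n)$ on which both trees have the shape and split variables of $f_*$, and their thresholds $\hat t,\hat t'$ are within a deterministic $o(1)$ of $\theta$. The complement of $\Omega_n$ contributes $o(\varepsilon)$ to $E R(f)$ and to $E\|f-f'\|^2$.

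*Proof.* Let $Y_{\max}$ be the largest $|Y_i|$ with $X_i\in\mathcal X$. Let $\Omega_n$ be the event that $Y_{\max}\le n^{1/10}$ and that, for both resamples, the supremum of the deviations over $\mathcal H_{\mathcal X}$ is at most $n^{-1/4}$. Markov's inequality, (A1) and (4) give its probability.

The map $(a,b)\mapsto b^2/a$ has Lipschitz constant $O(n^{1/5})$ on the convex cone $|b|\le n^{1/10}a$. On $\Omega_n$, all gains (1) are therefore within $O(n^{-1/20})$ of their population values, and the total mass is within $n^{-1/4}$ of 1.

The population gain is jointly continuous in the box and the threshold. Hence, if a fitted cell converges to a population cell, its largest gain converges. By (A2), the stopping decision eventually agrees, and at an internal node every best split converges to the unique population split. Induction on depth proves the first claim.

The trees are bounded by $Y_{\max}$, and $EY_{\max}^{20}\le Cn$. Hölder's inequality gives $E[(1+Y_{\max}^2)1_{\Omega_n^c}]\le Cn^{1/10}n^{-9/10}=o(\varepsilon)$. ∎

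**Statement 3** (the rate). There is a random $K\ge1$ with $EK^4\le C$ such that, on $\Omega_n$, all thresholds and leaf values of both trees are within $CK\varepsilon$ of their population values.

*Proof.* It suffices to treat $\mu$. Fix a small $\delta_0>0$ such that population thresholds on the same variable along a path differ by more than $2\delta_0$, and all cells have target mass bounded below when $|t-\theta|\le\delta_0$.

For such $t$, let $z(t)$ list $Q(A)$ and $\int_Ay\,dQ$ for all cells $A$ of the tree with thresholds $t$. By (A1), $z$ is twice continuously differentiable. Let $z(t)+e(t)$ be the same list for $\mu$, and put

$$
K=1+\sqrt n\,|e(\theta)|+\sup_{|t-\theta|\le\delta_0}\frac{|e(t)-e(\theta)|}{\varepsilon(\varepsilon+|t-\theta|)} .
$$

For $|t-\theta|\le\delta$, the cells change only within a union of slabs of volume $O(\delta)$. Applying (4) with $\delta=2^i\varepsilon$, and using $(\varepsilon/n)^{1/2}=\varepsilon^2$, gives

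$$(EK^4)^{1/4}\le C+C\sum_{i\ge0}2^{-i/2}.$$

The gain at node $k$ is a function $\Phi_k$ of the entries for its two children, and it is smooth where their masses are positive. Its error is $\xi_k(t)=\Phi_k(z(t)+e(t))-\Phi_k(z(t))$. On $\Omega_n$, Taylor's theorem gives

$$
\begin{aligned}
\xi_k(t)-\xi_k(\theta)={}&\nabla\Phi_k(z(\theta))\cdot\big(e(t)-e(\theta)\big)\\
&+O\Big((|t-\theta|+n^{-1/4})\,|e(t)-e(\theta)|+|t-\theta|\,|e(\theta)|\Big).
\end{aligned} \tag{5}
$$

In particular, $|\xi_k(t)-\xi_k(\theta)|\le CK\varepsilon(\varepsilon+|t-\theta|)$.

Let $t$ equal $\hat t$ at $k$ and its ancestors, and $\theta$ elsewhere. Let $t^\circ$ be $t$ with coordinate $k$ reset to $\theta_k$. Put $a=|t^\circ-\theta|$ and $b=|\hat t_k-\theta_k|$. Since $\partial_kG_k(\theta)=0$, Statement 2 gives

$$G_k(t)-G_k(t^\circ)\le Cab-\kappa_kb^2/2.$$

The fitted threshold maximizes the empirical gain, so

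$$0\le Cab-\kappa_kb^2/2+CK\varepsilon(\varepsilon+a+b).$$

Hence $b\le C(a+K\varepsilon)$, and induction on depth gives $|\hat t-\theta|\le CK\varepsilon$. The error in a leaf value is at most $C(|\hat t-\theta|+|e(\hat t)|)\le C'K\varepsilon$. ∎

**Statement 4** (the limit). The pair $\varepsilon^{-1}(\hat t-\theta,\hat t'-\theta)$, set to zero outside $\Omega_n$, converges in distribution to $(H,H')$.

*Proof.* Define

$$
Z_k(h)=\varepsilon^{-2}(\mu-Q)\Big[\psi_k(y)1_{A_k}(x)\big(1\{x^{(j_k)}\le\theta_k+\varepsilon h\}-1\{x^{(j_k)}\le\theta_k\}\big)\Big],
$$

and define $Z_k'$ from $\mu'$. We first show that, jointly over $k$ and locally uniformly in $h$,

$$
(Z_k,Z_k')\ \Rightarrow\ \big(\sqrt{\alpha_k}B_k+\sqrt{\beta_k}\tilde B_k,\ \sqrt{\alpha_k}B_k+\sqrt{\beta_k}\tilde B_k'\big). \tag{6}
$$

Let $\phi_n$ be a fixed linear combination of the functions in square brackets. The variable $\varepsilon^{-2}(Q_n-Q)\phi_n$ is a sum of i.i.d. centred terms. Its variance is $\varepsilon^{-1}E_Q[w\phi_n^2]+o(1)$, and the fourth moments of the terms sum to $O(n^{-2/3})$.

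Given the data, $\varepsilon^{-2}(\mu-Q_n)\phi_n$ is also such a sum. Its conditional variance is

$$
\varepsilon^{-1}\Big\{\frac{\bar u}{n}\sum_i(uv^2\phi_n^2)(X_i,Y_i)-(Q_n\phi_n)^2\Big\}
=\varepsilon^{-1}E_Q[v\phi_n^2]+o_P(1),
$$

by Chebyshev's inequality and $\bar u\to1$. The conditional fourth moments sum to $O_P(n^{-2/3})$.

Slabs belonging to distinct nodes overlap in volume $O(\varepsilon^2)$. By continuity of the integrands, the two variances therefore converge to those generated by independent Brownian motions with variance rates $\alpha_k$ and $\beta_k$, respectively. Lyapunov's theorem applies to the data term, and conditionally to each resampling term. The two resampling terms are conditionally independent, and their conditional characteristic functions have nonrandom limits. This proves finite-dimensional convergence in (6).

By (4), the oscillation of $Z_k$ over an interval of length $\delta$ has fourth moment at most $C\delta^2$ for large $n$. A union bound over $O(1/\delta)$ intervals gives asymptotic equicontinuity on compact sets. This proves (6).

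Now let $t=\theta+\varepsilon h$, where $h$ is a bounded vector, and define $t^\circ$ as before. Moving mass with response $y$ from the right child to the left child changes $\Phi_k$, at $z(\theta)$, at rate $\psi_k(y)$. By (5),

$$\varepsilon^{-2}\big(\xi_k(t)-\xi_k(t^\circ)\big)=Z_k(h_k)+o_P(1)$$

uniformly in $h$. Here we have replaced the perturbed cell by $A_k$. This changes the integrand only within a fixed set of volume $O(\varepsilon^2)$, so by (4) it costs $O_P(n^{-1/6})$. Taylor's theorem also gives, uniformly,

$$\varepsilon^{-2}\big(G_k(t)-G_k(t^\circ)\big)\to-\kappa_kh_k^2+2\kappa_kh_k\sum_{l\prec k}c_{kl}h_l .$$

The rescaled thresholds are tight by Statement 3. In any joint subsequential limit with (6), coordinate $k$ therefore maximizes the criterion in (3), evaluated at the limits for its ancestors. By induction, these limits are the $H_l$, which are independent of the Brownian motions at $k$. The maximizer is then almost surely unique (Kim & Pollard, 1990, Lemma 2.6), so it is $H_k$. The same argument applies to the second tree. ∎

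**Statement 5** (the risk). We have $ER(f)=R(f_*)+o(\varepsilon)$ and $E\|f-f'\|^2=2\Gamma\varepsilon+o(\varepsilon)$.

*Proof.* By Statement 2 we may work on $\Omega_n$. The risk is a twice continuously differentiable function of the thresholds and leaf values. At $f_*$, its derivative in the leaf values vanishes. Hence

$$R(f)-R(f_*)=\nabla_tR\cdot(\hat t-\theta)+O(K^2\varepsilon^2).$$

The rescaled thresholds are uniformly integrable by Statement 3. Reflecting all Brownian motions in (3) shows that $H$ and $-H$ have the same law, so $EH=0$. Statement 4 gives the first claim.

Let $f_t$ have thresholds $t$ and the population leaf values. Suppose $|t-\theta|,|t'-\theta|\le\delta\le\delta_0$. Discard the points that lie within $\delta$ of two population threshold hyperplanes on different variables. They have volume $O(\delta^2)$.

At any other point, $f_t$ and $f_{t'}$ can differ only if the point lies in some $A_k$ with its coordinate $j_k$ between $t_k$ and $t_k'$. By the choice of $\delta_0$, no other decision on its two paths is affected. The difference is then, up to sign, the jump of $f_*$ at the projection of the point onto $F_k$. Since $q$ is Lipschitz,

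$$\|f_t-f_{t'}\|^2=\sum_kJ_k|t_k-t_k'|+O(\delta^2).$$

Restoring the fitted leaf values changes each tree by $O(K\varepsilon)$ uniformly. Thus

$$\|f-f'\|^2=\sum_kJ_k|\hat t_k-\hat t_k'|+O\big((K\varepsilon)^{3/2}+(K\varepsilon)^2\big).$$

Statement 4 and uniform integrability give the second claim. ∎

The trees are i.i.d. given the data, so the usual decomposition of ensemble error (Krogh & Vedelsby, 1995) reads

$$E R(\bar f_M)=E R(f)-\tfrac12(1-1/M)\,E\|f-f'\|^2.$$

Statement 5 now proves Theorem 1.

## Appendix B. Proof of Theorem 2

**Notations**: Let $W,W'$ be standard two-sided Brownian motions with correlation $\rho\in[0,1]$. Let $V(x)$ be the largest maximizer of $W(h)-(h-x)^2$, and define $V'$ from $W'$.

The function $V$ is nondecreasing, and $(V(x)-x,V'(x)-x)$ is a stationary process. The variable $V(0)$ has Chernoff's distribution, which is symmetric, nondegenerate and has all moments (Groeneboom, 1989). In particular, $EV(x)=x$. Put

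$$\Psi_\rho(x)=E|V(x)-V'(0)|,\qquad g(\rho)=\Psi_\rho(0).$$

Stationarity gives $E|V(x)-V'(y)|=\Psi_\rho(x-y)$.

Define

$$s_k=\Big(\frac{\alpha_k+\beta_k}{\kappa_k^2}\Big)^{1/3},\qquad \rho_k=\frac{\alpha_k}{\alpha_k+\beta_k},\qquad \ell_k=\sum_{l\prec k}c_{kl}H_l,$$

and define $\ell_k'$ from $H'$. By Brownian scaling, we may write (3) as

$$H_k=s_kV_k(\ell_k/s_k),\qquad H_k'=s_kV_k'(\ell_k'/s_k),$$

where the pairs $(W_k,W_k')$ are independent and have correlations $\rho_k$. Consequently,

$$
d_k:=E|H_k-H_k'|=E\Big[s_k\Psi_{\rho_k}\Big(\frac{\ell_k-\ell_k'}{s_k}\Big)\Big]. \tag{7}
$$

We regard $\Gamma$ as a function of the vectors $s$ and $\rho$. It is homogeneous of degree one in $s$.

**Statement 1.** The function $\Psi_\rho$ is even, convex and 1-Lipschitz, and $\Psi_\rho(x)\ge|x|$. The quantity $s\Psi_\rho(x/s)$ is nondecreasing in $s>0$.

*Proof.* Evenness follows by exchanging $W$ and $W'$. Monotonicity of $V$ gives $E|V(x)-V(y)|=|x-y|$, and hence the Lipschitz bound. Jensen's inequality gives $\Psi_\rho(x)\ge|x|$.

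For $a\le a'$ and $b\le b'$,

$$|a-b|+|a'-b'|\le|a-b'|+|a'-b|.$$

Apply this to $V(x)\le V(x+\delta)$ and $V'(0)\le V'(\delta)$. Taking expectations gives $2\Psi_\rho(x)\le\Psi_\rho(x-\delta)+\Psi_\rho(x+\delta)$, which proves convexity.

Finally, $\chi(y)=\Psi_\rho(y)-y$ is nonnegative and nonincreasing on $[0,\infty)$. Hence $s\Psi_\rho(x/s)=|x|+s\chi(|x|/s)$ is nondecreasing in $s$. ∎

**Statement 2.** At fixed $s$, $\Gamma$ is strictly decreasing in each $\rho_k$. In particular, $g$ is decreasing.

*Proof.* We use the chaos expansion argument for Gaussian maximizers (see Chatterjee, 2014). The indicator $T=1\{H_k\le t\}$ is a functional of the $W_l$ that does not involve $\rho$. Let $T_{\mathbf r}$ be its Wiener chaos component of degree $r_l$ in each $W_l$. Mehler's formula gives

$$
E\big(1\{H_k\le t\}-1\{H_k'\le t\}\big)^2=2\sum_{\mathbf r}\Big(1-\prod_l\rho_l^{r_l}\Big)E\,T_{\mathbf r}^2 .
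$$

The integral of the left side over $t$ is $d_k$. Thus every $d_k$ is nonincreasing in every $\rho_l$.

Given the other Brownian motions, $H_k$ is nondegenerate. For a set of $t$ of positive measure, some component with $r_k>0$ is therefore nonzero. All correlations in (7) are positive, so $d_k$ is strictly decreasing in $\rho_k$. Since $J_k>0$, so is $\Gamma$. The claim for $g$ is the case of one node. ∎

**Statement 3.** With universal constants, $g(\rho)\asymp\sqrt{1-\rho}$.

*Proof.* For the lower bound we use the rotation argument of Kindler and O'Donnell (2012). Let $W,W^\perp$ be independent. Consider $W\cos\vartheta+W^\perp\sin\vartheta$ at $N+1$ equally spaced angles from $0$ to $\pi/2$. The triangle inequality gives

$$g(0)\le N\,g\big(\cos(\pi/(2N))\big).$$

If $\rho=\cos\vartheta$ with $0<\vartheta\le\pi/2$, take $N=\lceil\pi/(2\vartheta)\rceil\le\pi/\vartheta$. Since $g$ is decreasing,

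$$g(\rho)\ge g(0)\,\vartheta/\pi\ge g(0)\sqrt{2(1-\rho)}/\pi.$$

For the upper bound, put $L(h)=W(h)-h^2$ and $\Delta=L(V(0))-L(V'(0))\ge0$. Write $W=\rho W'+\sqrt{1-\rho^2}\,W''$ with $W''$ independent of $W'$. Then

$$E\Delta=(1-\rho)\,E\,W(V(0)).$$

The last expectation is finite, because $W(V(0))=\max L+V(0)^2$.

For $x>0$, the point $V(x)$ maximizes $L(h)+2xh$. Hence

$$L(V'(0))+2xV'(0)\le L(V(x))+2xV(x)\le L(V(0))+2xV(x).$$

Together with $\Delta\ge0$ and $V(x)\ge V(0)$, this gives

$$\Delta\ge2x\big(V'(0)-V(x)\big)_+\ge2x\Big\{\big(V'(0)-V(0)\big)_+-\big(V(x)-V(0)\big)\Big\}.$$

Thus $E\Delta\ge2x(g(\rho)/2-x)$. Taking $x=g(\rho)/4$ yields $g(\rho)^2\le8(1-\rho)\,E\,W(V(0))$. ∎

**Proof of (a).** Statement 1 gives $g(\rho)\le\Psi_\rho(x)\le g(\rho)+|x|$. By (7),

$$s_kg(\rho_k)\le d_k\le s_kg(\rho_k)+\sum_{l\prec k}|c_{kl}|\,d_l .$$

Induction on depth and Statement 3 give

$$\Gamma\asymp\sum_ks_k\sqrt{1-\rho_k}=\sum_k\kappa_k^{-2/3}\beta_k^{1/2}(\alpha_k+\beta_k)^{-1/6}.$$

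The constants involve only $J$ and $c$. For DA-BT, $\beta_k=\alpha_k=\omega_k\nu_k(F_k)$. For BT-IWB, $\beta_k=\nu_k(F_k)$. This proves (a).

**Proof of (b).** Put $b_k=(\nu_k(F_k)/\kappa_k^2)^{1/3}$. Then

$$
(s_k,\rho_k)=
\begin{cases}
\big((2\omega_k)^{1/3}b_k,\ 1/2\big)&\text{for DA-BT},\\[2pt]
\big((1+\omega_k)^{1/3}b_k,\ \omega_k/(1+\omega_k)\big)&\text{for BT-IWB}.
\end{cases}
$$

If $\omega_k>1$, DA-BT has the larger $s_k$ and the smaller $\rho_k$. If $\omega_k<1$, both inequalities reverse. When all $\omega_k$ are equal, the two vectors $s$ are proportional, so homogeneity and Statement 2 prove the claim.

Under the second condition, $c_{kl}\ne0$ implies $\ell_l=\ell_l'=0$. Therefore

$$\ell_k-\ell_k'=\sum_{l\prec k}c_{kl}s_l\big(V_l(0)-V_l'(0)\big),$$

a sum of independent symmetric variables. By convexity of $\Psi_{\rho_k}$, the right side of (7) is an even convex function of each $s_l$ with $l\prec k$. It is thus nondecreasing for $s_l>0$. It is also nondecreasing in $s_k$, by Statement 1. Hence $\Gamma$ is nondecreasing in every coordinate of $s$, and Statement 2 gives the strict comparison. ∎

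## Appendix C. Proof of Theorem 3

**Statement 1** (reduction to nearest neighbours). Under (B), a fully grown tree almost surely predicts the response of the nearest drawn case in $[0,1]$, or zero if there is none.

*Proof.* If every split of a node had zero gain, every initial segment of its cases would have the same weighted mean. All its responses would then be equal. Almost surely, splitting therefore continues until each leaf contains one distinct case. The thresholds are the midpoints between consecutive drawn cases. ∎

It follows that $\bar f_\infty(x)=\sum_i\pi_i(x)Y_i$, where $\pi_i(x)$ is the probability, given the covariates, that case $i$ is the nearest drawn case. Hence

$$
E R(\bar f_\infty)=\int E\sum_i\pi_i(x)^2\,q(x)\,dx+\int E\Big(\sum_i\pi_i(x)m(X_i)-m(x)\Big)^2q(x)\,dx . \tag{8}
$$

**Statement 2** (the limit). For $u=1$ or $u=w$, the risk tends to $E_Q\tanh(u/2)$.

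*Proof.* Fix $x$ with $p(x)>0$, and order the cases in $[0,1]$ by distance from $x$. Let $U_k$ be the probability that one draw is among the nearest $k$. For fixed $k$, continuity and the law of large numbers give $nU_k\to ku(x)$ almost surely. Thus

$$\pi_{(k)}(x)=(1-U_{k-1})^n-(1-U_k)^n\longrightarrow e^{-(k-1)u(x)}\big(1-e^{-u(x)}\big).$$

The limits sum to one and $\sum_k\pi_{(k)}\le1$, so the convergence holds in $\ell^1$. The bias at $x$ therefore tends to zero, and

$$\sum_k\pi_{(k)}(x)^2\to\frac{(1-e^{-u(x)})^2}{1-e^{-2u(x)}}=\tanh\big(u(x)/2\big).$$

Dominated convergence in (8) proves the statement. ∎

**The strict inequality.** Put $\varphi(z)=z\tanh(z/2)$ for $z\ge0$. Then

$$\varphi''(z)=\operatorname{sech}^2(z/2)\,\big\{1-(z/2)\tanh(z/2)\big\}.$$

So $\varphi'$ increases up to a point beyond 2 and then decreases to 1. Also,

$$\varphi'(1)=1-\tfrac12\big(1-\tanh(1/2)\big)^2<1.$$

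Hence $\varphi'(z)-\varphi'(1)$ has the sign of $z-1$, and $\varphi$ lies strictly above its tangent at 1 except at $z=1$. Since $E_Pw=1$,

$$E_Q\tanh(w/2)=E_P\,\varphi(w)\ge\varphi(1)=\tanh(1/2).$$

Equality requires $w=1$ almost surely under $P$, that is, $P=Q$. ∎

## Appendix D. Proof of Theorem 4

**Notations**: The decomposition (8) still holds, now with $q=1$. A case at $x$ is drawn with probability $\varphi(x)=1-e^{-\lambda u(x)}$. Put

$$r=np\varphi=n\varphi/w,\qquad \Lambda(x)=\int_0^xr.$$

Each case, independently of the others, lies between $x$ and $y$ and is drawn with probability $|\Lambda(x)-\Lambda(y)|/n$.

**Statement 1.** The variance term in (8) is at most $4\lambda E_Qu$.

*Proof.* Since $\pi_i(x)\le\varphi(X_i)$, the quantity $E\sum_i\pi_i(x)^2$ is at most the expected value of $\varphi$ at the nearest drawn case. For $n\ge2$, the location of this case has density at $y$ at most

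$$r(y)\big(1-|\Lambda(x)-\Lambda(y)|/n\big)^{n-1}\le r(y)\,k(x,y),\qquad k(x,y)=e^{-|\Lambda(x)-\Lambda(y)|/2}.$$

As a function of $w$, $\varphi$ is nonnegative, nondecreasing and concave. So $r$ is a nonincreasing function of $w$, and

$$\big(\varphi(x)-\varphi(y)\big)\big(r(x)-r(y)\big)\le0.$$

Integrating this against the symmetric kernel $k$ gives

$$\iint\varphi(y)r(y)k(x,y)\,dy\,dx\le\iint\varphi(x)r(y)k(x,y)\,dy\,dx\le4\int\varphi\le4\lambda E_Qu .$$

The second inequality uses the substitution $z=\Lambda(y)$. ∎

**Statement 2.** The bias term in (8) is at most $3\lambda E_Qu+24(n\lambda)^{-2}E_Qv^2$.

*Proof.* The drawn cases divide $[0,1]$ into gaps. Let $L(x)$ be the length of the gap containing $x$. By Jensen's inequality, the squared bias at $x$ has expectation at most $EL(x)^2$. This includes an empty resample, for which $L=1$ and $|m|\le1$. Moreover,

$$
\int EL(x)^2dx=\iiint\Pr(x_1,x_2,x_3\text{ share a gap})\,d\mathbf x\le\iiint e^{-\max_{i,j}|\Lambda(x_i)-\Lambda(x_j)|}\,d\mathbf x .
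$$

The set $\{\lambda u>1\}$ has length at most $\lambda E_Qu$. Triples that meet it contribute at most $3\lambda E_Qu$.

For the other triples, multiply the integrand by the right side of the arithmetic–geometric mean inequality

$$1\le\frac13\sum_{i=1}^3\frac{r(x_1)r(x_2)r(x_3)}{r(x_i)^3}.$$

In term $i$, integrate the other two variables by the substitution $z=\Lambda(x)$. Since $\iint_{\mathbb R^2}e^{-\max(|z|,|z'|,|z-z'|)}\,dz\,dz'=6$, the result is at most $6\int_{\lambda u\le1}r^{-2}$. On this set $\varphi\ge\lambda u/2$, and so $r\ge n\lambda/(2v)$. ∎

**Proof of (a).** The two statements give

$$\sup_{m\in\mathcal M}E R(\bar f_\infty)\le7\lambda E_Qu+24(n\lambda)^{-2}E_Qv^2 .$$

If $\Pi(\gamma)<\infty$, take $\lambda=(E_Qv^2/(n^2E_Qu))^{1/3}$. For $\gamma=2/3$ we have $u=v^2$, so $\lambda=n^{-2/3}$.

**Test functions for (b) and (c).** Choose finitely many nonoverlapping closed intervals $I_j\subset\{p>0\}$, on each of which $p$ varies by a factor of at most 2. Such unions exhaust $\{p>0\}$.

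Given widths $h_j\to0$, pack $I_j$ with intervals of length $2h_j$. On each, place a tent $T$ of height $h_j$ and slopes $\pm1$. Every signed sum of these tents belongs to $\mathcal M$. We give the tents independent uniform signs.

**Proof of (b).** Take any sequence $\lambda=\lambda_n$. Passing to subsequences, we may assume that $\lambda$ and $n\lambda$ converge in $[0,\infty]$.

Suppose first that $n\lambda$ is bounded. Since $E_Pu\le1$, the resample is empty with probability at least $(1-\lambda)^n$ for large $n$. By Jensen's inequality, the risk at $m\equiv1$ stays bounded away from zero, and (b) holds along the sequence.

Now let $n\lambda\to\infty$. The sum $\sum_i\pi_i(x)^2$ is the conditional probability that two independent resamples have the same nearest case. Let $\tilde X$ be the nearest case that belongs to at least one of them. A case that belongs to at least one belongs to both with probability $\varphi/(2-\varphi)=\tanh(\lambda u/2)$. Hence

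$$E\sum_i\pi_i(x)^2=E\tanh\big(\lambda u(\tilde X)/2\big),$$

where the integrand is zero if both resamples are empty.

If $p(x)>0$, then $\tilde X\to x$ in probability. So the risk again stays bounded away from zero unless $\lambda\to0$. In that remaining case, Fatou's lemma shows that the variance term divided by $\lambda$ has lower limit at least $E_Qu/2$. This term does not depend on $m$.

For the bias, take $h_j=\min_{I_j}v/(8n\lambda)$. Since $r\le n\lambda/v$, the support of a tent $T$ in $I_j$ contains a drawn case with probability at most $1/4$. Therefore $E\sum_i\pi_i(x)T(X_i)\le h_j/4$.

On the middle half of the support, $T(x)\ge h_j/2$. Averaging over the signs, the squared bias at such a point is at least

$$E\Big(T(x)-\sum_i\pi_i(x)T(X_i)\Big)^2\ge h_j^2/16 .$$

Now sum over the tents and exhaust $\{p>0\}$. The largest bias term over $\mathcal M$, multiplied by $(n\lambda)^2$, has lower limit at least $c_1E_Qv^2$, with $c_1>0$ universal.

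Thus, for any positive finite $A<E_Qu$ and $B<E_Qv^2$, the worst-case risk is eventually at least

$$\lambda A/2+c_1B(n\lambda)^{-2}\ge c\,A^{2/3}B^{1/3}n^{-2/3}.$$

Letting $A$ and $B$ increase proves (b).

**Proof of (c).** This is Assouad's argument (see Tsybakov, 2009). Take $h_j=(n\max_{I_j}p)^{-1/3}$. A tent in $I_j$ has $\|T\|^2=2h_j^3/3$. Changing its sign changes the law of the sample by Kullback–Leibler divergence

$$2n\int T^2p\le4/3.$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{2/3}$.

Pointwise, $(\hat f_n-T)^2+(\hat f_n+T)^2\ge2T^2$. The risk on the support of $T$, averaged over the signs, is therefore at least $(1-\sqrt{2/3})\|T\|^2$. Summing over the tents gives, for large $n$,

$$\sup_{m\in\mathcal M}E R(\hat f_n)\ge c\,n^{-2/3}\sum_j\int_{I_j}w^{2/3}.$$

Exhausting $\{p>0\}$ proves (c), because $\Pi(2/3)=E_Qw^{2/3}$. ∎
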